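# SELF-CERTIFYING CALIBRATION POOLS: THE VERIFICATION COST OF SAFE-PAIR PREDICTION WITH A FALLIBLE CAUSAL GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many verified causal labels are needed to calibrate a negative-control prediction interval. When any subset of a pool of size $n$ may be unsafe, matching the fully verified oracle takes order $n$ labels. We instead bound the number of wrong edges in the working graph. For $k$ wrong edges on $N$ nodes, put $L=k\log N$. Unsafe scores remain arbitrary. With at most one third of the pool unsafe, we obtain finite-sample coverage and coverage error $O(\sqrt{L/n})$ without any verification. Logarithmically many labels extend this to any constant safe fraction and to all graph-local queries simultaneously. Under a growth condition on $k$, we find the minimax error at every verification budget, up to constants and against all adaptive procedures. For large pools, oracle accuracy costs $\Theta(L^2/\log L)$ labels, whatever the pool size. Finally, for every acyclic working graph with omitted edges, a greedy cover determines the best error without verification, up to logarithmic factors in $k$.

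## 1 INTRODUCTION

A knockdown screen supplies many negative controls: pairs $(a,i)$ for which a working network says that perturbing gene $a$ leaves gene $i$ unaffected. Their residuals can calibrate an interval for a new unaffected pair. If the network omits a pathway, some controls are unsafe, and the interval can be too narrow or too wide (Asiaee et al., 2026).

Anonymous (2027) observe that a small global fraction of misclassified pairs does not protect a local pool. Their method, CGLCP, verifies a random part of each pool, bounds its unsafe count, and raises the conformal rank. Its default is to verify 30% of the pool. They leave open more efficient label acquisition and simultaneous coverage of adaptively chosen queries.

The underlying question is how much verification is necessary. If the unsafe set is unrestricted, accuracy $\varepsilon$ costs order $\varepsilon^{-2}$ labels (see Black & Ye, 2025), so the oracle accuracy $n^{-1/2}$ costs order $n$. But unsafe sets are produced by edges. One omitted edge can contaminate most of a pool, yet $k$ wrong edges produce at most $N^{2k}$ different unsafe sets.

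We use this fact to let the scores certify themselves. The true safe set must look homogeneous when split by any other candidate safe set. Two overlapping homogeneous candidates must have nearly the same score distribution. We can therefore find the right quantile without finding out which candidate is true.

Our contributions are:

1. A global bound on wrong edges protects every local query. Under the verification protocol of CGLCP, coverage holds at every contamination level. At any constant safe fraction, $O(\log N)$ labels per query give error $O(\sqrt{L/n})$, simultaneously over all queries (Theorem 1).
2. We determine the minimax trade-off between labels and coverage error, and attain it with finite-sample coverage (Theorem 2). Matching the oracle costs $\Theta(L^2/\log L)$ labels (Corollary 1).
3. For each acyclic working graph with omitted edges, we characterize what is achievable with no labels (Theorem 3).

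## 2 RELATED WORK

**Selective and Causal Conformal Inference.** Asiaee et al. (2026) and Anonymous (2027) correct the conformal level using the unsafe count. Their corrections do not vanish at constant contamination. Group-conditional methods also use uniform convergence over a family of sets (Barber et al., 2021; Jung et al., 2023). They average over a random test point in a group, whereas our test intervention is fixed. Retaining the causal hypotheses that pass an invariance test follows Peters et al. (2016).

**Contamination and Verification.** Bashari et al. (2025) verify suspicious reference points. Black & Ye (2025) prove an $\varepsilon^{-2}$ query lower bound for estimating a coin's bias under unrestricted contamination. Charikar et al. (2017) introduced the use of a few trusted points to choose from a list of estimates, which we follow in Theorem 1. Comparing two sets through their intersection is the resilience argument of Steinhardt et al. (2018). The closest precedent for gains from structured corruption is the untrusted-batch model of Qiao & Valiant (2018), which corresponds to a working graph of disjoint modules. We allow arbitrary overlap and adaptive verification. We know of no earlier minimax rate for this combination.

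**Query Learning and Soft Covering.** Our upper bound uses halving (Littlestone, 1988), the trade of queries against mistakes (Bshouty et al., 1996), and the difference estimator familiar from prediction-powered inference (Angelopoulos et al., 2023). Our lower bound adapts soft covering (Wyner, 1975; Han & Verdú, 1993) to unions of $k$ sets. Combining strong concentration with a union bound over inspected subsets follows Goldfeld et al. (2016).

## 3 PROBLEM SETUP

### 3.1 Pools, scores, and verification

The working graph $\widehat G$ and the latent acyclic graph $G^\circ$ share $N\ge6$ nodes. Every node reaches itself. A pair $(a,i)$ is *safe* if $a$ does not reach $i$ in $G^\circ$.

Fix a safe test pair $(a^\star,i)$ and a pool $P$ of $n\ge1$ calibration interventions. A *graph-local query* takes $P$ to be the predicted-safe calibration interventions within undirected distance $\tau$ of $a^\star$. Our upper bounds hold for any fixed pool. Let $S\subseteq P$ be its safe set and $M=|S|$. We observe scores $(R_a)_{a\in P}$, but not the test score $R^\star$.

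**Assumption 1 (Edge budget).** *The graphs and the pool are fixed before the scores are drawn. The two sets of directed edges differ in at most $k$ elements, where $k\ge1$ is known.*

**Assumption 2 (Safe-score exchangeability).** *The scores $(R_a)_{a\in S}$ and $R^\star$ are exchangeable. Unsafe scores are arbitrary and may depend on all of these.*

**Assumption 3 (Exact verification).** *A procedure may ask whether $a\in S$ at most $s$ times. Its choices may depend on the calibration scores, on earlier answers, and on random bits independent of all scores.*

The edge budget is the assumption added to those of Anonymous (2027). Let $\mathcal C$ be the family of safe sets in $P$ produced by directed graphs within $k$ edge changes of $\widehat G$. Then
$$S\in\mathcal C,\qquad |\mathcal C|\le (N(N-1)+1)^k\le e^{2L},\qquad L=k\log N. \tag{1}$$

**Remark 1 (Interpretation of Assumption 1).** Theorems 1 and 2(a) use only (1). Edge errors that leave the pool's labels unchanged need not be counted.

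### 3.2 Validity and coverage error

A procedure returns a threshold $\widehat q\le\infty$. For absolute residuals, this is the half-width of the interval. Fix $0<\alpha<1$. The procedure is *valid* if $\mathbb P(R^\star\le\widehat q)\ge1-\alpha$ throughout the model under consideration.

An infinite interval is valid, so we also measure accuracy. In the *iid case*, where the safe scores are independent with a common continuous distribution function $F$, define
$$\operatorname{err}(\widehat q)=\mathbb E\,|F(\widehat q)-(1-\alpha)|.$$
For an oracle that knows $S$, the minimax error has order $M^{-1/2}$.

## 4 SELF-CERTIFICATION OF QUERY-LOCAL POOLS

### 4.1 Homogeneous candidates

For nonempty $A\subseteq P$, let $F_A$ be the empirical distribution function of its scores. Write $\|\cdot\|$ for the supremum norm. Call a nonempty $C\in\mathcal C$ *$\ell$-homogeneous* if every nonempty $I=C\cap C'$ with $C'\in\mathcal C$ satisfies
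$$|I|\,\|F_I-F_C\|\le\sqrt{\ell\min\{|I|,|C\setminus I|\}}. \tag{2}$$
Checking (2) requires no labels.

**Lemma 1 (Overlapping homogeneous candidates agree).** *If $M\ge1$, then $S$ is $\ell$-homogeneous with probability at least $1-2ne^{2L-2\ell}$. Any two $\ell$-homogeneous candidates with $I=C\cap C'\ne\emptyset$ satisfy*
$$\|F_C-F_{C'}\|\le\min\left\{2\sqrt{\frac{\ell}{|I|}},\ \frac{\sqrt{2\ell\,|C\triangle C'|}}{|I|}\right\}. \tag{3}$$

It therefore suffices to certify a candidate's overlap with $S$, and only within a constant factor.

### 4.2 From an overlap certificate to a threshold

Fix $0<\rho<\alpha/2$ and $1\le s\le n$. Put $\ell=L+\frac12\log(2n/\rho)$.

1. Build a list $C_1,C_2,\dots$ by repeatedly choosing the $\ell$-homogeneous candidate that covers the most uncovered members. Stop when no candidate covers a new member.
2. Verify a uniform subset $V\subseteq P$ of size $s$, drawn independently of the scores.
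3. Choose a listed $C$ maximizing $X=|V\cap S\cap C|$. If the list is empty or $X<6\log(n/\rho)$, return $\infty$.
4. Otherwise set $m=nX/(2s)$ and $\widehat\varepsilon=2\sqrt{\ell/m}$. With $\inf\emptyset=\infty$, return
$$\widehat q=\inf\{t:F_C(t)\ge1-\alpha+2\rho+2\widehat\varepsilon\}.$$

**Theorem 1 (Coverage from logarithmically many labels).** *Under Assumptions 1–3, this procedure is valid at every contamination level. In the iid case, $F(\widehat q)\ge1-\alpha$ with probability at least $1-3\rho$. If also $M\ge\gamma n>0$ and $s\ge48\gamma^{-2}\log(n/\rho)$, then with probability at least $1-4\rho$,*
$$1-\alpha\le F(\widehat q)\le1-\alpha+2\rho+\frac{28}{\gamma}\sqrt{\frac{\ell}{n}}. \tag{4}$$

There are at most $N^3$ distinct graph-local queries. Take $\rho=\alpha N^{-4}$, so that $\ell=O_\alpha(L)$. With probability at least $1-4/N$, the bounds on $F(\widehat q)$ hold together for all safe queries that meet their hypotheses. The test intervention, target, and radius may thus be chosen among these after seeing the calibration scores and labels, provided the test score is a fresh draw.

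## 5 THE MINIMAX COST OF VERIFICATION

### 5.1 The rate at every budget

We now add a known bound $n-M\le\delta n$, where $0\le\delta\le1/3$. Define
$$\eta=\min\left\{\delta,\ \frac{L}{s\log(e+s/L)}\right\},\qquad \Phi=\min\left\{\delta,\ \sqrt{\frac{\eta}{s+n/L}}\right\}, \tag{5}$$
with $\eta=\delta$ when $s=0$.

**Theorem 2 (Minimax verification law).**

*(a) For every working graph, pool, and $s\ge0$, there is a valid procedure with*
$$\operatorname{err}(\widehat q)\le C_0\,(n^{-1/2}+\Phi)$$
*in every iid instance. The constant $C_0$ is absolute.*

*(b) Suppose $n\le N/2$ and*
$$k\le N^{1/20},\qquad (\log k)\,\log\min\{L,1/\eta\}\le\log N. \tag{6}$$
*There is a working graph on $N$ nodes, with a graph-local pool of size $n$, on which every procedure has*
$$\operatorname{err}(\widehat q)\ge c_\alpha\,(n^{-1/2}+\Phi)$$
*in some iid instance. Here $c_\alpha>0$ depends only on $\alpha$. The procedure need not be valid, and all graph errors are omitted edges.*

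For large $N$, condition (6) holds for all $s$ and $\delta$ when $k\le\exp(\frac12\sqrt{\log N})$. When $\eta$ is constant, it allows $k$ to be a power of $N$.

Formula (5) shows two gains from the graph. Labels reduce the effective contamination from $\delta$ to $\eta$. Against what remains, the unverified scores are worth $n/L$ additional labels. For constant $\delta$ and $n\ge L^3$, the resulting rates are:

| Verification budget | Order of minimax error |
|---|---|
| $s\le L$ | $\sqrt{L/n}$ |
| $L\le s\le L^2/\log L$ | $L/\sqrt{ns\log(e+s/L)}$ |
| $s\ge L^2/\log L$ | $1/\sqrt n$ |

### 5.2 The cost of matching the oracle

**Corollary 1 (Oracle accuracy).** *Fix $\alpha$ and $0<\delta\le1/3$. On every working graph and for every $n$, a valid procedure attains error $3C_0/\sqrt n$ with $\lceil L^2/\log L\rceil$ labels.*

*Conversely, fix $A>0$. Suppose $L^3\le n\le N/2$, $k\le N^{1/20}$, $(\log k)\log L\le\log N$, and $L$ is sufficiently large. Attaining error $A/\sqrt n$ on every working graph requires $s\ge c_{\alpha,A}L^2/\log L$.*

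## 6 WHICH WORKING GRAPHS NEED VERIFICATION?

Theorem 2(b) concerns the worst working graph. We now fix any acyclic $\widehat G$ in which neither $a^\star$ nor any pool member reaches $i$. The latent graph may add at most $k$ edges, provided it stays acyclic and the test pair stays safe. We impose no contamination bound. Let $\mathcal R_0$ be the minimax error of valid procedures with $s=0$.

Call a node $u$ *eligible* if neither $a^\star$ nor $i$ reaches it in $\widehat G$. Its *cone* is the set of pool members that reach it in $\widehat G$. Repeatedly choose the eligible cone with the most uncovered members, until no cone covers anything new. Let $P_1,\dots,P_J$ be the newly covered pieces. Put
$$n_j=|P_j|,\qquad n_{J+1}=0,\qquad m_j=n-\sum_{r<j}n_r.$$
For $x>0$, with an empty minimum read as $\infty$, define
$$\Psi(x)=1\wedge\min_{\substack{j\le J+1\\ m_j\ge\max\{1,\,3xn_j\}}}\left(\frac1{\sqrt{m_j}}+\frac{x\sqrt{n_j}}{m_j}\right).$$
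This function is computable in polynomial time before any outcome is observed.

**Theorem 3 (Graph-wise characterization).** *For every such working graph and pool,*
$$\frac{\min\{\alpha,1-\alpha\}}{96}\,\Psi\!\left(\frac{k}{24\log(en)}\right)\le\mathcal R_0\le C_0\,\Psi\!\left(k\sqrt{\log N}\right).$$

For example, suppose the maximal cones partition the pool into $J$ equal modules. Then $\Psi(x)=1\wedge(n^{-1/2}+x/\sqrt{nJ})$ for $J\ge3x$, and $\Psi(x)=1$ otherwise. This recovers the untrusted-batch scaling. With $J\ge 9k^2\log N$ modules, oracle accuracy needs no labels.

## 7 DISCUSSION

A bound on wrong edges supports much stronger conclusions than a bound on wrong pairs. It makes the cost of oracle accuracy independent of the pool size, with no restriction on unsafe scores.

These are information-theoretic results. The procedures enumerate $\mathcal C$ and take $N^{O(k)}$ time. The constants are not optimized, and the gains require $n\gg k\log N$. We claim no improvement for the small K562 pools of Anonymous (2027). Finite-sample validity needs a correct edge budget and exact labels, although Appendix B gives approximate coverage for unknown $k$. Efficient algorithms, and the minimax rate outside (6), remain open.

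## A PROOFS

### A.1 Standard tools

**Concentration.** Let $Y$ be the sum of $r$ draws, with or without replacement, from a zero–one population. Put $\nu=\mathbb EY$. Hoeffding (1963) gives $\mathbb P(|Y-\nu|\ge x)\le2e^{-2x^2/r}$ and the Chernoff bounds
$$\mathbb P(Y\ge x)\le e^{-\nu}(e\nu/x)^x\quad(x\ge\nu),\qquad \mathbb P(Y\le\nu/2)\le e^{-\nu/8}.$$
The first is at most $e^{-x/6}$ when $x\ge2\nu$. In the iid case, Massart (1990) gives
$$\mathbb P(\|F_S-F\|>x)\le2e^{-2Mx^2}. \tag{7}$$

**Ranks.** Let $M\ge1$. Break ties at random, and let $r^\star$ be the rank of $R^\star$ among the $M+1$ safe scores. For an independent uniform $\xi$, the variable $U=(r^\star-1+\xi)/(M+1)$ is uniform on $(0,1)$. For any threshold, however chosen,
$$R^\star>\widehat q\quad\Longrightarrow\quad F_S(\widehat q)\le(r^\star-1)/M\le U+1/M. \tag{8}$$

**Two worlds.** Put $\omega=\min\{\alpha,1-\alpha\}$ and take $0<\Delta\le\omega/2$. For $\sigma=\pm1$, let $F_\sigma$ spread mass $\alpha+\sigma\Delta$ uniformly on $(1-\alpha,1]$ and the rest uniformly on $[0,1-\alpha]$. We use
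$$\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)},\qquad \mathrm{TV}(F_+^{\otimes t},F_-^{\otimes t})\le\frac{3\Delta\sqrt t}{\omega}. \tag{9}$$
The second bound follows from the first and Pinsker's inequality.

Suppose world $\sigma$ draws a random instance with iid safe law $F_\sigma$, and this instance violates the model with probability at most $b$. Suppose the two laws of $\widehat q$ are within total variation $v$, where $v+2b\le1/2$. Then
$$\text{some instance in the model has }\operatorname{err}(\widehat q)\ge\Delta/4. \tag{10}$$
Indeed, $\widehat q\le1-\alpha$ incurs loss at least $\Delta$ in world $+$, and $\widehat q>1-\alpha$ does so in world $-$. After excluding violations, the probabilities of these two events sum to at least $1/2$.

### A.2 Proof of Lemma 1

Condition on the multiset of safe calibration scores. Their assignment to $S$ is a uniform permutation. Fix $I=S\cap C'$ and $t$. The sums of $\mathbf 1\{R_a\le t\}-F_S(t)$ over $I$ and over $S\setminus I$ are negatives of each other. Hoeffding's inequality for the smaller set shows that (2) fails at $t$ with probability at most $2e^{-2\ell}$. A union bound over $e^{2L}$ candidates and $n$ thresholds gives the first claim.

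For (3), apply (2) to both terms of $\|F_C-F_I\|+\|F_I-F_{C'}\|$, and use $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. ∎

### A.3 Proof of Theorem 1

If $M=0$, the output is $\infty$. Assume $M\ge1$. By Lemma 1, $S$ is homogeneous except with probability $\rho$.

Given the scores, the list is fixed and has at most $n$ entries. Each $X_j=|V\cap S\cap C_j|$ is hypergeometric with mean $\nu_j=s|S\cap C_j|/n$. Except with probability $\rho$,
$$X_j<\max\{2\nu_j,\,6\log(n/\rho)\}\quad\text{for every }j.$$
Suppose both events hold and Step 4 is reached. Then $M\ge|S\cap C|\ge m\ge1$. Hence $1/M\le\widehat\varepsilon$, and (3) gives $\|F_C-F_S\|\le\widehat\varepsilon$.

By (8), a miss now forces $U\ge1-\alpha+2\rho$. The total miss probability is at most $2\rho+(\alpha-2\rho)=\alpha$.

In the iid case, (7) gives $\|F_S-F\|\le\sqrt{\ell/M}$ except with a further probability $\rho$. Then $\|F_C-F\|\le\frac32\widehat\varepsilon$, so
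$$1-\alpha\le F(\widehat q)\le1-\alpha+2\rho+\tfrac72\widehat\varepsilon.$$
The lower bound also holds if Step 3 returns $\infty$.

It remains to bound $\widehat\varepsilon$. Suppose $S$ is homogeneous. While more than $M/2$ safe members are uncovered, each greedy step covers more than $M/2$ new members, because $S$ is available. This phase lasts fewer than $2/\gamma$ steps and covers at least $M/2$ safe members. Some listed candidate therefore has $|S\cap C_j|\ge\gamma^2n/4$.

For that candidate, $\nu_j\ge\gamma^2s/4\ge12\log(n/\rho)$. Except with probability $\rho$, we get $X\ge\gamma^2s/8\ge6\log(n/\rho)$. Step 4 is then reached with $\widehat\varepsilon\le8\gamma^{-1}\sqrt{\ell/n}$, which proves (4). ∎

### A.4 Proof of Theorem 2(a)

**Step 1: approximating the safe set.** Using at most $\lfloor s/2\rfloor$ labels and no scores, we construct $\widehat S\subseteq P$ with
$$\mathbb E|\widehat S\triangle S|\le\bar\eta n,\qquad\bar\eta=400\eta. \tag{11}$$
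If $\delta\le400\eta$, take $\widehat S=P$. Otherwise $\eta=L/(s\log(e+s/L))<1/1200$, so $s>200L$. Put $T=\lfloor s/2\rfloor\ge s/3$ and $\beta=4L/T$.

Maintain the candidates consistent with all answers, and run $T$ rounds. If the surviving candidates disagree on some member with minority share at least $\beta$, verify that member. Otherwise verify a uniform member, and call this a *sampling round*.

A round of the first kind retains at most a fraction $1-\beta$ of the candidates. Since $S$ always survives, there are at most $2L/\beta=T/2$ such rounds. In a sampling round, a mistake by the majority vote leaves less than a fraction $\beta$. There are thus at most $2L/\log(1/\beta)$ such mistakes.

Choose uniformly one of the first $\lceil T/2\rceil$ sampling rounds. Let $\widehat S$ be the majority vote at its start. In each sampling round, the conditional mistake probability is the fraction of $P$ that the vote misclassifies. Therefore
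$$\frac{\mathbb E|\widehat S\triangle S|}{n}\le\frac{4L}{T\log(T/(4L))}\le\frac{12L}{s\log(s/(12L))}\le24\eta.$$

**Step 2: three estimates of $F_S$.** Let $H$ be the event that $S$ is $3L$-homogeneous. Lemma 1 gives $\mathbb P(H^c)\le2nN^{-4}\le1/n$. Each estimate below is a right-continuous step function with limits zero and one. Each satisfies, for a known $r$,
$$\mathbb E\big[\|\widehat F-F_S\|^2\mid\text{all scores, including }R^\star\big]\le r^2\quad\text{on }H. \tag{12}$$

*(i) The whole pool.* The choice $\widehat F=F_P$ gives $r=\delta$.

*(ii) The nearest homogeneous candidate.* Among $3L$-homogeneous candidates of size at least $2n/3$, choose $C$ minimizing $|C\triangle\widehat S|$. Use $F_C$, or $F_P$ if there is no such candidate. On $H$, the set $S$ competes, so $|C\triangle S|\le2|\widehat S\triangle S|$. Also $|C\cap S|\ge n/3$. By (3) and (11), we may take $r^2=108\bar\eta L/n$.

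*(iii) A sampled correction, when $s\ge1$.* Verify $s'=\lceil s/2\rceil$ fresh iid uniform members $a_j$. Set $\zeta_a=\mathbf 1_S(a)-\mathbf 1_{\widehat S}(a)$ and
$$\widehat B(t)=\frac1n\sum_{a\in\widehat S}\mathbf 1\{R_a\le t\}+\frac1{s'}\sum_{j\le s'}\zeta_{a_j}\mathbf 1\{R_{a_j}\le t\}.$$
Given the scores and $\widehat S$, this is unbiased for $(M/n)F_S(t)$. Let $d=\|\widehat B-(M/n)F_S\|$. Symmetrize, sort the sampled members by score, and apply Doob's $L^2$ inequality to the signed partial sums. Each inequality costs a factor four, so
$$\mathbb E[d^2\mid\text{scores}]\le\frac{16\,\mathbb E|\widehat S\triangle S|}{ns'}\le\frac{32\bar\eta}{s}.$$
If $\widehat B(\infty)\ge1/3$, use $\widehat F=\widehat B/\widehat B(\infty)$, whose error is at most $6d$. Otherwise $d>1/3$, and $\widehat F=F_P$ has error at most $3d$. We may take $r^2=1152\bar\eta/s$.

Choose in advance the estimate with the smallest $r$. Then $r=O(\Phi)$.

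**Step 3: calibration.** Set $u=1-\alpha+2r+3/n$. If $u>1$, return $\infty$. This is valid and has error $\alpha<2r+3/n$.

Otherwise return $\widehat q=\inf\{t:\widehat F(t)\ge u\}$. By (8), a miss implies $\|\widehat F-F_S\|\ge u-1/M-U$. Condition on the scores and $U$, and apply Markov's inequality to (12). Since $M\ge2n/3$,
$$\mathbb P(\text{miss})\le\frac1n+\Big(1-u+\frac1M\Big)+\int_0^\infty\min\{1,r^2/x^2\}\,dx\le\alpha.$$
In the iid case, continuity gives $|F(\widehat q)-u|\le\|\widehat F-F\|$. Using (12) on $H$ and integrating (7),
$$\operatorname{err}(\widehat q)\le3r+4/n+\mathbb E\|F_S-F\|\le3r+6/\sqrt n.\qquad∎$$

### A.5 Proof of Theorem 2(b)

The working graph will have many overlapping hubs, of which $k$ are secretly connected to the target. We show that even an adaptive verifier cannot distinguish the resulting labels from independent contamination.

**Step 1: reductions and parameters.** Start with a graph in which $i$ is isolated and one node is the common parent of $a^\star$ and all $n$ calibration interventions. The radius-two pool has size $n$. With $G^\circ=\widehat G$ and $\Delta=\omega/(6\sqrt n)$, (9) and (10) give error at least $\omega/(24\sqrt n)$.

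We may therefore assume $\Phi\ge n^{-1/2}$. We may also assume that $N$ exceeds any fixed absolute constant, since otherwise $n^{-1/2}$ is bounded below. From $1/n\le\Phi^2\le\eta L/n$ we get
$$\eta\ge1/L,\qquad s\le L^2,\qquad(\log k)\log(1/\eta)\le\log N.$$
Also $\Phi\le\eta$. This is immediate if $\eta=\delta$. Otherwise $\eta s\ge L/\log(e+L)\ge1$, and $\Phi^2\le\eta/s\le\eta^2$.

We next check that $s\eta\log(1/\eta)\le2L$. Put $y=s/L$. For $y\le e$, use $\eta\log(1/\eta)\le1/e$. For $y>e$, use $\eta\le1/(y\log(e+y))$ and the monotonicity of $x\log(1/x)$ on $(0,1/e]$.

Fix a small absolute constant $c>0$, and then take $N$ large. Set
$$p=\frac{c\eta}{k},\qquad\pi=1-(1-p)^k\in[c\eta/2,c\eta],\qquad\mu=\frac{c\omega\Phi}{\eta},\qquad\Delta=\mu\pi.$$
Then $\mu\le c\omega$, $\Delta\ge c^2\omega\Phi/2$, and
$$\frac{s\pi\mu^2}{\omega^2}\le c^3,\qquad\frac{np\mu^2}{\omega^2}\le c^3\log N,\qquad sp\le\frac{2c\log N}{\log(1/\eta)}. \tag{13}$$

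**Step 2: planted and reference experiments.** Let $D=\lfloor N^{1/3}\rfloor$. Add hubs indexed by $(b,j,d)\in[D]\times[k]\times[D]$, and call $b$ the hub's *bank*. Include each edge from a pool member to a hub independently with probability $p$. Since $n+3+kD^2\le N$, we can pad with isolated nodes.

In the *planted experiment* $\mathsf P_\sigma$, choose $b,d_1,\dots,d_k$ independently and uniformly. Form $G^\circ$ by adding the $k$ edges $(b,j,d_j)\to i$. This graph is acyclic and the test pair is safe. Let $K_j$ be the parent set of hub $(b,j,d_j)$. The unsafe indicators are $Z_a=\mathbf 1\{a\in\bigcup_jK_j\}$.

Given the graphs, draw independently
$$X_a\sim\mathrm{Ber}\big(\alpha+\sigma\mu(\pi-Z_a)\big).$$
Draw $R_a$ uniformly from $(1-\alpha,1]$ if $X_a=1$, and from $[0,1-\alpha]$ otherwise. The safe scores are iid $F_\sigma$. By Markov's inequality, the contamination exceeds $\delta$ with probability at most $\pi/\delta\le c$.

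The *reference experiment* $\mathsf Q_\sigma$ generates $Z$ and $X$ in the same way from fresh sets $K=(K_1,\dots,K_k)$. These include each member independently with probability $p$ and are independent of $\widehat G$. We call this law of $K$ the *prior*.

Assign an arbitrary procedure to each possible working graph. Condition on its random bits and on the uniforms that convert $X$ into scores. All bounds below are uniform in these variables. The procedure is now deterministic, and we may assume it never repeats a question. Its *view* consists of $\widehat G$ and the *record* $W=(X,V,Z_V)$, where $V$ is the verified set. Total variation distances below refer to the view.

**Step 3: the reference worlds are close.** Under either $\mathsf Q_\sigma$, the $X_a$ are iid $\mathrm{Ber}(\alpha)$ and independent of $\widehat G$. Define
$$u_a=\frac{\mathsf Q_\sigma(X_a\mid Z_a=1)}{\mathsf Q_\sigma(X_a)}-1.$$
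Then $|u_a|\le\mu/\omega\le c$, and $u_a$ changes sign with $\sigma$. Given everything observed so far, a new answer $Z_a$ is $\mathrm{Ber}(\pi(1+u_a))$. By (9), each answer contributes at most $16\pi\mu^2/\omega^2$ to the relative entropy. The chain rule, (13), and Pinsker's inequality give
$$\mathrm{TV}(\mathsf Q_+,\mathsf Q_-)\le\sqrt{8c^3}. \tag{14}$$

**Step 4: comparing planted and reference views.** Fix $\sigma$. For a fixed record $w=(x,V,z)$, define
$$\lambda_w(K)=\frac{\mathsf Q_\sigma(X=x,Z_V=z\mid K)}{\mathsf Q_\sigma(X=x,Z_V=z)}.$$
Given $\widehat G$, a feasible record occurs exactly when $X=x$ and $Z_V=z$. This has two consequences:

- Under $\mathsf Q_\sigma$, the posterior of $K$ given the view has density $\lambda_W$ relative to the prior.
- The likelihood ratio of $\mathsf P_\sigma$ to $\mathsf Q_\sigma$ is $\Lambda_W$, where $\Lambda_w$ averages $\lambda_w$ over all $D^{k+1}$ choices of hubs in $\widehat G$.

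For $J\subseteq[k]$, let $\lambda_{w,J}$ be the prior expectation of $\lambda_w(K)$ given $(K_j)_{j\in J}$. Its prior mean is one. Call $K$ *typical for $w$* if $\lambda_{w,J}\le N^{|J|/4}$ for all $J$. Put $\widetilde\lambda_w=\lambda_w\mathbf 1\{\text{typical}\}$, and let $\theta_w$ be its prior mean.

Let $Y_b$ average $\widetilde\lambda_w$ over the $D^k$ choices in bank $b$. For fixed $w$, the $Y_b$ are iid and nonnegative, with mean $\theta_w$. Consider two choices in a bank that agree exactly on $J$. They are independent given their shared sets, so the expected product of their values is at most
$$\mathbb E\big[\lambda_{w,J}^2\mathbf 1\{\lambda_{w,J}\le N^{|J|/4}\}\big]\le N^{|J|/4}.$$
Such pairs make up at most a fraction $D^{-|J|}$ of all pairs. As $k\le N^{1/20}$,
$$\mathbb EY_b^2\le(1+N^{1/4}/D)^k\le e.$$
For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Thus $\mathbb Ee^{-tY_b}\le\exp(-t\theta_w+et^2/2)$ for $t\ge0$. Since $\Lambda_w\ge D^{-1}\sum_bY_b$, Chernoff's method yields
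$$\mathbb P_{\widehat G}(\Lambda_w<\theta_w-c)\le e^{-Dc^2/(2e)}.$$

For each $x$ there are at most $(2n+1)^s$ records. Under $\mathsf Q_\sigma$, $X$ is independent of $\widehat G$, so no union bound over $x$ is needed. Therefore
$$\begin{aligned}\mathrm{TV}(\mathsf P_\sigma,\mathsf Q_\sigma)&=\mathbb E_{\mathsf Q_\sigma}(1-\Lambda_W)_+\\&\le c+(2n+1)^se^{-Dc^2/(2e)}+\mathsf Q_\sigma(K\text{ is not typical for }W).\end{aligned} \tag{15}$$
Here we used that $\theta_W$ is the posterior probability of typicality. The middle term tends to zero, because $s\le L^2\le N^{1/10}\log^2N$.

**Step 5: typicality under adaptive verification.** Work under $\mathsf Q_\sigma$. Put $A_J=\bigcup_{j\in J}K_j$ and $\pi_J=1-(1-p)^{|J|}\le p|J|$. Independence across members makes $\lambda_{W,J}$ a product of one factor per member. Write it as $\Gamma_J\Gamma'_J$, the products over unverified and verified members respectively.

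*Unverified members.* The factor is $1+u_a$ if $a\in A_J$, and $1-\pi_Ju_a/(1-\pi_J)$ otherwise. Given the view, these memberships are independent, with probabilities $\pi_J(1+u_a)$. Each factor thus has conditional mean $1+\pi_Ju_a^2/(1-\pi_J)$. By (13), $\mathbb E\Gamma_J\le N^{2c^3|J|}$. Markov's inequality and a union bound give
$$\mathsf Q_\sigma\big(\exists J\ne\emptyset:\Gamma_J>N^{|J|/8}\big)\le(1+N^{2c^3-1/8})^k-1\longrightarrow0. \tag{16}$$

*Verified members.* The factor is at most $1/\pi$ if $a\in A_J$, and at most $(1-p)^{-|J|}$ otherwise. With $H_j=|V\cap K_j|$,
$$\Gamma'_J\le\prod_{j\in J}\pi^{-H_j}e^{2sp}.$$
Set
$$\kappa=\log(2/c),\qquad h=\frac{\log N}{10(\kappa+\log(1/\eta))}.$$
Then $\pi^{-h}\le N^{1/10}$ and $e^{2sp}\le N^{4c}\le N^{1/40}$. If every $H_j\le h$, it follows that $\Gamma'_J\le N^{|J|/8}$ for all $J$.

Condition on $\widehat G$, $X$, and all set memberships of previously verified members. The next verified member lies in $K_j$ with probability $p(1+u_a)\le2p$. Hence $H_j$ is stochastically at most $\mathrm{Bin}(s,2p)$. For small $c$, (13) gives
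$$2esp/h\le40ec(1+\kappa)\le e^{-3\kappa/4},$$
so $\mathsf Q_\sigma(H_j>h)\le e^{-3\kappa h/4}$.

Take $\kappa\ge80$. Condition (6) gives
$$(\log k)\Big(1+\frac{\log(1/\eta)}{\kappa}\Big)\le\frac{\log N}{20}+\frac{\log N}{80}=\frac{\log N}{16},$$
which says $\log k\le5\kappa h/8$. For large $N$, both $\kappa$ and $\log(1/\eta)\le\log L$ are at most $\log N$, so $h\ge1/20$. Thus
$$\mathsf Q_\sigma(\max_jH_j>h)\le e^{-\kappa h/8}\le e^{-\kappa/160}. \tag{17}$$
Outside the events in (16) and (17), $K$ is typical for $W$.

**Step 6: conclusion.** Choose $c\le1/10$ small and then $N$ large, so that the bounds (14) and (15) are at most $1/10$. Then $\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le3/10$. Apply (10), treating the working graph as part of the random instance. On some working graph, the assigned procedure has worst-case error at least $\Delta/4\ge c^2\omega\Phi/8$.

The assignment of procedures to graphs was arbitrary. Hence some working graph admits no procedure with smaller worst-case error. ∎

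### A.6 Proof of Corollary 1

Let $s\ge L^2/\log L$. Since $L/\log L\ge\sqrt L$, we have $\log(e+s/L)\ge\frac12\log L$. Thus $\eta\le2/L$ and $\Phi^2\le2/n$. Apply Theorem 2(a).

For the converse, assume $s\le L^2\le n/L$, since otherwise there is nothing to prove. Theorem 2(b) gives
$$\min\{n\delta^2,\ \eta L/2\}\le n\Phi^2\le(A/c_\alpha)^2.$$
For large $L$, both $n\delta^2$ and $\delta L/2$ exceed the right side. It follows that $s\ge1$ and
$$\frac{L^2}{2s\log(e+s/L)}\le(A/c_\alpha)^2.$$
Finally, use $s/L\le L$. ∎

### A.7 Proof of Theorem 3

**Unsafe sets are unions of cones.** An unsafe member has a path to $i$ in $G^\circ$. Let $u\to v$ be the first added edge on it. The member lies in the cone of $u$, and that whole cone is unsafe. Moreover, $u$ is eligible, because the test pair is safe and $G^\circ$ is acyclic. So the unsafe set is a union of at most $k$ eligible cones.

Conversely, adding edges $u\to i$ from eligible nodes preserves acyclicity and the safety of the test pair. It makes exactly the union of their cones unsafe.

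**Upper bound.** If $\Psi(k\sqrt{\log N})=1$, return $\infty$. Otherwise take a minimizing $j$ and discard $P_1,\dots,P_{j-1}$. By the greedy rule, every eligible cone contains at most $n_j$ of the remaining $m_j$ members. Their contamination is at most $\delta=kn_j/m_j\le1/3$. Theorem 2(a) with $s=0$ gives error at most
$$C_0\left(m_j^{-1/2}+\sqrt{\delta L/m_j}\right)=C_0\,\Psi\big(k\sqrt{\log N}\big).$$

**Lower bound.** Put $x=k/(24\log(en))$ and $\varepsilon=\Psi(x)$. Let $j^\ast$ be the first index with $m_j\le4/\varepsilon^2$. It exists because either $m_{J+1}=0$ or $\varepsilon\le m_{J+1}^{-1/2}$.

For $j<j^\ast$, we have $m_j^{-1/2}<\varepsilon/2$. By the definition of $\Psi$, either $3xn_j>m_j$ or $x\sqrt{n_j}/m_j\ge\varepsilon/2$. In both cases $\min\{1,\varepsilon\sqrt{n_j}\}\le3xn_j/m_j$. Since $\sum_{j\le J}n_j/m_j\le\sum_{r\le n}1/r\le\log(en)$,
$$\sum_{j<j^\ast}\min\{1,\varepsilon\sqrt{n_j}\}\le k/8. \tag{18}$$

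Take $\Delta=\omega\varepsilon/24$. For $j<j^\ast$, let $\nu_{j,\sigma}=F_\sigma^{\otimes n_j}$ and $v_j=\mathrm{TV}(\nu_{j,+},\nu_{j,-})$. By (9), $v_j\le\min\{1,\varepsilon\sqrt{n_j}\}$.

We apply the standard Huber mixture construction (Chen et al., 2018) to each piece. Independently flag $P_j$ with probability $v_j/(1+v_j)$. If it is flagged, add an edge to $i$ from the node whose cone produced it, and draw its scores from $(\nu_{j,-\sigma}-\nu_{j,\sigma})_+/v_j$. Draw all other scores iid from $F_\sigma$. Given the flags, all safe scores are iid $F_\sigma$.

In both worlds, the pieces are independent and piece $j<j^\ast$ has law $\max\{\nu_{j,+},\nu_{j,-}\}/(1+v_j)$. Only the remaining $m_{j^\ast}\le4/\varepsilon^2$ scores distinguish the worlds. By (9), the total variation is at most $1/4$. By (18) and Markov's inequality, more than $k$ pieces are flagged with probability at most $1/8$. Now (10) gives $\mathcal R_0\ge\omega\varepsilon/96$. ∎

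## B AN UNKNOWN EDGE BUDGET

Suppose $M\ge2n/3$, but $k$ is unknown. Let $\mathcal C_j$ be the candidate family for budget $j$. Call a set *acceptable* if it has at least $2n/3$ members and, for every $j\ge1$, satisfies (2) against $\mathcal C_j$ with $\ell=4j\log N$.

The union bound in Appendix A.2 shows that $S$ is acceptable except with probability $\sum_{j\ge1}2nN^{-6j}\le1/N$. Choose an acceptable $C\in\mathcal C_j$ with $j$ as small as possible, or take $C=P$ if none exists.

When $S$ is acceptable, both $C$ and $S$ lie in $\mathcal C_k$, so (3) gives $\|F_C-F_S\|\le\sqrt{48L/n}$. By (7), the empirical $(1-\alpha)$-quantile of $C$ has error $O(\sqrt{L/n})$ in the iid case. It uses neither labels nor knowledge of $k$, but it does not carry the exact $1-\alpha$ guarantee.
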